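# A Short Proof of Asymptotic Normality for Online Subsampling with Measurement Constrained Categorical Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When labels in a data stream are expensive, a multinomial logistic model can be fitted by gradient steps on small Poisson subsamples. The main theorem of Yu, Ye, Ai, and Ma (2024) states that the resulting estimator is asymptotically normal, whether the subsample size is fixed or grows. This article gives a self-contained proof built on one descent inequality and one telescoping sum. It needs no almost sure convergence, no auxiliary linear process, and no martingale central limit theorem, and it allows a faster growing subsample size. An example shows that the printed theorem can fail for nonlinear predictors because the estimator need not be consistent. The proof covers all cases in which consistency holds, including every logistic and softmax model satisfying the original assumptions. The optimal subsampling probabilities follow in a few lines.

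**KEYWORDS**
Central limit theorem; Lyapunov equation; Multinomial logistic model; Poisson sampling; Stochastic approximation

## 1. Introduction

In many data streams, covariates are cheap and labels are not. Yu et al. (2024) proposed labeling about $r$ of the $n$ records in each block and taking one weighted gradient step per block. Their Theorem 3.3 gives the limiting normal law of the estimator after $T$ blocks, and their optimal design minimizes the trace of its covariance matrix. A proof faces three difficulties. First, the iterates must be confined to a region where the risk is well behaved. Second, the recursion is nonlinear and its noise depends on the past. Finally, $n$ and $r$ may change with $T$, so the estimators form a triangular array.

The first two difficulties are classical in stochastic approximation, where asymptotic normality goes back to Chung (1954) and Sacks (1958). The usual proof compares the iterates with a linear recursion. That recursion is then treated by a martingale central limit theorem, as in Fort (2015), or by Stein's method, as in Haque et al. (2026). The most elementary proof we know is that of Fabian (1968), written out in one dimension by Renlund (2011), which treats the linear recursion by characteristic functions. For subsampling, the closest earlier work is Clémençon et al. (2015), who obtained the Lyapunov equation and optimal Poisson probabilities for a fixed finite population. These results concern a single recursion and do not directly give a joint limit in $T$, $n$, and $r$.

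The goal of this article is a simpler proof that handles all three difficulties. We form a bounded complex exponential of the actual iterate and observe that the Lyapunov equation makes it nearly a martingale. It starts near one. Its final expectation is the ratio of the characteristic function of the estimator to that of the claimed limit. Summing its increments proves the theorem.

Several ingredients are borrowed. Moving the frequency by the linearized update is Fabian's idea. Compensated exponentials are standard in martingale limit theory (Brown 1971), as are stopped Lyapunov functions in stochastic approximation (Kushner and Yin 2003). The gradient inequality in the descent step is that of Polyak (1963). Our contribution is to combine them so that the comparison process and the preliminary convergence theorem are no longer needed.

Section 2 describes the model, the algorithm, and the assumptions. Section 3 states the results and relates them to the printed theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes. Complete proofs are in the supplementary materials at the end.

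## 2. Multinomial Logistic Model and the Online Estimator

### 2.1. Multinomial Logistic Model

Given a covariate $x$, the response $y\in\{1,\dots,J\}$ equals $j$ with probability $\pi_j(x,\beta^*)$, where $\beta^*\in\mathbb R^d$ is the true parameter and

$$\pi_j(x,\beta)=\frac{\exp f_j(x,\beta)}{\sum_{k=1}^J\exp f_k(x,\beta)},\qquad f_J=0 .$$

The known predictors $f_j$ may share coordinates of $\beta$, so Model (1) of Yu et al. (2024) is included. The negative score and the excess risk are

$$u(\beta)=-\nabla\log\pi_y(x,\beta),\qquad \ell(\beta)=\mathrm E\log\frac{\pi_y(x,\beta^*)}{\pi_y(x,\beta)} .$$

Derivatives are taken in $\beta$, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.2. Online Subsampling Procedure and Assumptions

Let $\mathcal F_t$ be generated by the historical data, the first $t$ blocks, and their sampling indicators. Write $\mathrm E_t=\mathrm E(\cdot\mid\mathcal F_t)$. Block $t$ consists of $n$ independent copies $(x_{ti},y_{ti})$ of $(x,y)$, independent of $\mathcal F_{t-1}$, with negative scores $u_{ti}$.

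The probabilities $p_{ti}\in(0,1]$ depend on $\mathcal F_{t-1}$ and the covariates of block $t$, and they sum to $r\in[1,n]$. Given the past and the block, the indicators $R_{ti}$ are independent Bernoulli$(p_{ti})$ variables. From an $\mathcal F_0$-measurable initial value $\beta_0=O_P(1)$, the algorithm computes

$$\beta_t=\beta_{t-1}-\eta_tg_t,\qquad g_t=\sum_{i=1}^n\frac{R_{ti}}{np_{ti}}u_{ti}(\beta_{t-1}),\qquad \eta_t=\eta_0t^{-\alpha},\tag{1}$$

where $\eta_0>0$ and $1/2<\alpha<1$. All limits are taken as $T\to\infty$, with $n$ and $r$ allowed to vary with $T$. Put

$$\Gamma_t(\beta)=\frac r{n^2}\sum_{i=1}^n\frac{u_{ti}(\beta)u_{ti}(\beta)^{\mathrm T}}{p_{ti}} .$$

The assumptions are numbered as in Yu et al. (2024).

*Assumption 1.* $\ell(\beta)\to\infty$ as $\|\beta\|\to\infty$.

*Assumption 2.* If $\beta\ne\beta^*$, then $\mathrm{pr}\{f_j(x,\beta)\ne f_j(x,\beta^*)\}>0$ for some $j$.

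*Assumption 3.* The matrix $\Psi=\mathrm E\nabla u(\beta^*)$ is positive definite.

*Assumption 4.* Each $f_j$ is twice differentiable in $\beta$, with $\|\nabla f_j(x,\beta)\|\le h(x)$, $\mathrm Eh^3(x)<\infty$, and $\sup_\beta\mathrm E\|\nabla^2f_j(x,\beta)\|<\infty$.

*Assumption 5.* $\max_{t\le T}K_t=O_P(1)$, where $K_t=\mathrm E_{t-1}(Q_t+B_t)$ and

$$Q_t=\frac r{n^2}\sum_{i=1}^n\frac{h^2(x_{ti})}{p_{ti}},\qquad B_t=\frac{r^{3/2}}{n^3}\sum_{i=1}^n\frac{h^3(x_{ti})}{p_{ti}^2}.$$

*Assumption 6.* There is a positive definite matrix $\Gamma$ such that, for every $\delta>0$,

$$\max_{T/2<t\le T}\mathrm{pr}\{\|\mathrm E_{t-1}\Gamma_t(\beta^*)-\Gamma\|>\delta\}\to0 .$$

Three points of interpretation should be noted. The source prints Assumption 1 for the expected log-likelihood, which is nonpositive, so we have reversed the sign. We read the bounds in Assumption 4 as uniform in $\beta$; Remark S.1 treats weaker readings. The source states Assumptions 5 and 6 almost surely, without reference to varying $n$ and $r$. We impose them along the sequence under study, and only in probability.

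## 3. Asymptotic Normality and Optimal Subsampling

### 3.1. Asymptotic Normality for Online Updating

Let $V$ be the solution of

$$\Psi V+V\Psi=\Gamma.\tag{2}$$

It exists, is unique, and is symmetric, because in an orthonormal eigenbasis of $\Psi$ the equation reads $(\lambda_j+\lambda_k)V_{jk}=\Gamma_{jk}$.

*Theorem 3.1.* Let Assumptions 1–6 hold and let $r=o(T^{2\alpha})$. Suppose that at least one of the following is true:

(a) $\beta^*$ is the only stationary point of $\ell$;

(b) $r\to\infty$, and $\beta_0\to\beta^*$ in probability;

(c) $\beta_{\lfloor T/2\rfloor}\to\beta^*$ in probability.

Then

$$\sqrt{rT^\alpha}\,(\beta_T-\beta^*)\to N(0,\eta_0V)\quad\text{in distribution}.\tag{3}$$

Both parts of Theorem 3.3 of Yu et al. (2024) are instances of (3). Part (i) has the same normalization and assumes $r/(\sum_{t\le T}t^{-\alpha})^2\to0$. This means $r=o(T^{2-2\alpha})$, which is more restrictive than our condition since $\alpha>1/2$. In part (ii), $r$ is fixed. Dividing (3) by $\sqrt r$ gives the covariance $\eta_0V_{\rm fix}$, where $V_{\rm fix}=V/r$ solves (2) with $\Gamma/r$ in place of $\Gamma$.

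### 3.2. Optimal Poisson Subsampling

The asymptotic mean squared error in (3) is proportional to $\operatorname{tr}V$. Define

$$\hbar_{ti}=\Big\{\sum_{j=1}^J\pi_j(x_{ti},\beta^*)\,\|\Psi^{-1/2}\nabla\log\pi_j(x_{ti},\beta^*)\|^2\Big\}^{1/2},$$

and suppose these numbers are positive. Let $p^{\rm MV}_{ti}=\min(1,\hbar_{ti}/\kappa_t)$, where $\kappa_t>0$ makes the probabilities sum to $r$. This is another way to write the thresholded formula in Theorem 3.4 of Yu et al. (2024).

*Corollary 3.2.* Suppose that the design $p^{\rm MV}$ and another design with the same $n$ and $r$ satisfy the conditions of Theorem 3.1, with matrices $V^{\rm MV}$ and $V$. Then $\operatorname{tr}V^{\rm MV}\le\operatorname{tr}V$.

### 3.3. Scope of the Conditions

The alternatives (a)–(c) do not appear in the printed theorem, but they exclude no case in which it is true. If $(T,n,r)$ satisfies the growth conditions of that theorem, so does $(\lfloor T/2\rfloor,n,r)$. Hence (c) holds for any model, sampling rule, and initial estimator for which the printed conclusion is valid.

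Conditions (a) and (b) can be checked in advance. When the $f_j$ are linear in $\beta$, the risk is convex and (a) follows from Assumption 2. This covers logistic regression, softmax regression, and the simulation model of Yu et al. (2024). Condition (b) covers part (i) for arbitrary predictors and a consistent pilot estimator. The next example shows that Assumptions 1–6 alone are not enough.

*Example 3.3.* Take $J=2$, $d=1$, $\beta^*=0$, and $f_1(x,\beta)=\phi(\beta)$. Here $\phi$ is smooth and nondecreasing, $\phi(\beta)=\beta$ outside $[1/2,4]$, and $\phi=2$ on $[1,3]$. Let $r=1$, $p_{ti}=1/n$, $n\to\infty$, and $\eta_0=4$. Assumptions 1–6 hold with constant $h$ and $\Psi=\Gamma=1/4$.

Let $\beta_0$ be any consistent estimator. With probability tending to $1/(2e)$, exactly one record of the first block is selected and its label is $1$. On that event, $g_1=-1/2+o_P(1)$ and $\beta_1=2+o_P(1)$. Every score vanishes on $[1,3]$, so an iterate in this interval never moves again. Thus $\liminf\mathrm{pr}(\beta_T\in[1,3])\ge1/(2e)$, and (3) fails.

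## 4. Comparison with Existing Proofs

The proof of Yu et al. (2024) is in an online supplement that we have not seen, and none of their lemmas is used here. Table 1 compares our argument with the two standard general proofs.

**Table 1.** Ingredients of three proofs of asymptotic normality.

| | Fabian (1968), as in Renlund (2011) | Fort (2015) | This article |
|---|---|---|---|
| Pathwise convergence | Required as input | Conditioned on | Not used |
| Auxiliary recursions | Modified, linear, and Gaussian | Linear part and remainder | None |
| Nonlinear term | Separate error recursion | Separate error recursion | One term of a Taylor bound |
| Main tools | Egorov's theorem; four uses of Chung's lemma | Central limit theorem for martingale arrays | A geometric series; a telescoping sum |
| Triangular arrays | Not covered | Not covered | Covered |

To reach (3) under condition (a), either earlier route needs a separate convergence proof and an extension to arrays. Any route must also derive properties of the risk and the sampling noise from the assumptions, which we do in Sections S.1 and S.2. The whole limit argument, including stability, is then contained in Sections S.3 and S.4. The earlier theorems do cover recursions that we do not consider, such as those with steps of order $1/t$.

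## 5. Conclusion

The limit law of the online subsampling estimator follows from a descent inequality for the risk and a Taylor expansion of one bounded exponential. The Lyapunov equation cancels the leading term of that expansion, so no limiting covariance has to be computed. Every estimate is made at a finite horizon, which is why fixed and growing subsample sizes need only one proof.

## Supplementary Materials

Write $\Delta=\beta-\beta^*$, $\Delta_t=\beta_t-\beta^*$, $\ell_t=\ell(\beta_t)$, and $\mathrm E(X;A)=\mathrm E\{X\mathbb I(A)\}$. Set $\eta=\eta_T$ and $m=\lceil3T/4\rceil$, and note that $\eta\le\eta_t\le2\eta$ for $T/2\le t\le T$. The constant $C$ may change from line to line and depends only on the model, $\eta_0$, and $\alpha$. Subscripts indicate further dependence.

### S.1. The Risk Function

Call $b>0$ *regular* if $\beta^*$ is the only stationary point of $\ell$ in $\{\ell\le b\}$.

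*Lemma S.1.* Under Assumptions 1–4, the following hold.

(i) $\|u\|\le2h$, $\nabla\ell=\mathrm Eu$, and $\mathrm E\|u(\beta)-u(\beta')\|\le C\|\beta-\beta'\|$. In particular, $\nabla\ell$ is bounded and Lipschitz.

(ii) For each $\delta>0$ and all $\beta$, $\|\nabla\ell(\beta)-\Psi\Delta\|\le\delta\|\Delta\|+C_\delta\|\Delta\|^2$.

(iii) $\|\nabla\ell\|^2\le C\ell$ everywhere, and all small $b$ are regular. For each regular $b$, there is $\mu>0$ such that $\|\nabla\ell\|^2\ge\mu\ell$ and $\ell\ge\mu\|\Delta\|^2$ on $\{\ell\le b\}$.

*Proof.* We have $u=\sum_j\pi_j\nabla f_j-\nabla f_y$. Hence $\|u\|\le2h$ and $\|\nabla\pi_j\|\le2h\pi_j$, and dominated convergence gives $\nabla\ell=\mathrm Eu$. The matrix

$$\nabla u=\sum_j\nabla f_j\nabla\pi_j^{\mathrm T}+\sum_j\{\pi_j-\mathbb I(y=j)\}\nabla^2f_j$$

has expected norm at most $C$. Integrating along a segment proves (i).

At $\beta^*$ the second sum has mean zero, so $\Psi$ is the mean of the first. Conditioning on $x$ gives

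$$\nabla\ell(\beta)=\mathrm E\sum_j\nabla f_j(x,\beta)\{\pi_j(x,\beta)-\pi_j(x,\beta^*)\}=\Psi\Delta+o(\|\Delta\|).$$

The last step is dominated convergence, since the integrand has norm at most $2Jh^2\|\Delta\|$. As $\nabla\ell$ is bounded, (ii) follows.

By this expansion and its integral, $\ell$, $\|\nabla\ell\|^2$, and $\|\Delta\|^2$ are within constant factors of each other near $\beta^*$. The risk is an expected Kullback–Leibler divergence, so it is positive elsewhere by Assumption 2. By Assumption 1, the sets $\{\ell\le b\}$ are compact and shrink to $\beta^*$ as $b\downarrow0$. Compactness and the boundedness of $\nabla\ell$ now give (iii). ∎

### S.2. The Sampling Noise

Let $\xi_t=\sqrt r\{g_t-\nabla\ell(\beta_{t-1})\}$ and $\Sigma_t=\mathrm E_{t-1}\xi_t\xi_t^{\mathrm T}$. We use the inequality of Rosenthal (1970): independent centered vectors $\zeta_i\in\mathbb R^d$ satisfy

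$$\mathrm E\Big\|\sum_i\zeta_i\Big\|^3\le C\Big\{\Big(\sum_i\mathrm E\|\zeta_i\|^2\Big)^{3/2}+\sum_i\mathrm E\|\zeta_i\|^3\Big\}.\tag{S.1}$$

To verify it, apply the Taylor bound $|s+z|^3\le|s|^3+3s|s|z+3|s|z^2+|z|^3$ to successive partial sums of each coordinate and take expectations.

*Lemma S.2.* Under Assumptions 1–4, the following hold on $\{K_t\le K\}$.

(i) $\mathrm E_{t-1}\xi_t=0$ and $\operatorname{tr}\Sigma_t\le\operatorname{tr}\mathrm E_{t-1}\Gamma_t(\beta_{t-1})\le4K$.

(ii) $\|\Sigma_t-\mathrm E_{t-1}\Gamma_t(\beta^*)\|\le C_K(\sqrt r\,\|\Delta_{t-1}\|)^{1/2}$.

(iii) $\mathrm E_{t-1}\|\xi_t\|^3\le C_Kr^{1/4}$.

*Proof.* Condition on $\mathcal F_{t-1}$, put $\beta=\beta_{t-1}$, and drop the index $t$ where convenient. Write $h_i=h(x_{ti})$, and let a bar denote an average over the block. Given the block, the weights $R_i/p_i$ are independent with mean $1$ and second moment $1/p_i$. The $u_i(\beta)$ are independent with mean $\nabla\ell(\beta)$. Thus $\mathrm E\xi=0$, and expanding $gg^{\mathrm T}$ gives

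$$\Sigma_t=\mathrm E\Gamma_t(\beta)-\frac rn\nabla\ell(\beta)\nabla\ell(\beta)^{\mathrm T}.\tag{S.2}$$

Since $\operatorname{tr}\Gamma_t\le4Q$, this proves (i).

Both remaining parts use the Cauchy–Schwarz inequality in the form

$$\frac r{n^2}\sum_i\frac{h_i^{3/2}a_i^{1/2}}{p_i}\le(\sqrt r\,B\,\bar a)^{1/2},\qquad a_i\ge0.\tag{S.3}$$

For (ii), take $a_i=\|u_i(\beta)-u_i(\beta^*)\|\le4h_i$. The values of $u_iu_i^{\mathrm T}$ at $\beta$ and $\beta^*$ differ in norm by at most $4h_ia_i\le8h_i^{3/2}a_i^{1/2}$. By (S.3) and Lemma S.1(i),

$$\mathrm E\|\Gamma_t(\beta)-\Gamma_t(\beta^*)\|\le8(\sqrt r\,\mathrm EB\,\mathrm E\bar a)^{1/2}\le C_K(\sqrt r\|\Delta\|)^{1/2}.$$

The last term of (S.2) has norm at most $C\min(1,\|\Delta\|^2)\le C\|\Delta\|^{1/2}$. This proves (ii).

For (iii), write

$$\xi=\sqrt r\sum_i\frac{R_i-p_i}{np_i}u_i(\beta)+\sqrt r\,\{\bar u(\beta)-\nabla\ell(\beta)\}.$$

Apply (S.1) to the first term given the block, using $\mathrm E|R_i-p_i|^k\le p_i$ for $k=2,3$. Apply it to the second term using $r\le n$. The result is

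$$\mathrm E\|\xi\|^3\le C(\mathrm EQ^{3/2}+\mathrm EB+1).$$

In the same way, $W=\sqrt r\,|\bar h-\mathrm Eh|$ satisfies $\mathrm EW^3\le C$. Taking $a_i=h_i$ in (S.3) gives $Q^2\le B(\sqrt r\,\mathrm Eh+W)$. If $W\le\sqrt r$, then $Q^{3/2}\le Cr^{1/4}(BQ)^{1/2}$. Otherwise, $Q^{3/2}\le C(BW)^{3/4}$. In both cases Young's inequality gives $Q^{3/2}\le Cr^{1/4}(Q+B+W^3)$, and (iii) follows. ∎

### S.3. The Descent Inequality

*Lemma S.3.* Under the conditions of Theorem 3.1, for each $\varepsilon>0$ there are a constant $K$ and stopping times $\tau=\tau_T\le T$ such that $K_t\le K$ on $\{\tau\ge t\}$ for $m<t\le T$, and

$$\limsup_{T\to\infty}\mathrm{pr}(\tau<T)\le\varepsilon,\qquad\max_{m\le t<T}\mathrm E(\|\Delta_t\|^2;\tau>t)=O(\eta/r).\tag{S.4}$$

*Proof.* Choose $K$ with $\limsup\mathrm{pr}(\max_{t\le T}K_t>K)\le\varepsilon/2$. Let $s=0$ under (a) or (b), and $s=\lfloor T/2\rfloor$ under (c). Let $b$ be a regular level, to be chosen below. Define $\tau$ as the first $t\in\{s,\dots,T-1\}$ with $\ell_t>b$ or $K_{t+1}>K$, and set $\tau=T$ if there is none. This is a stopping time because $K_{t+1}$ is $\mathcal F_t$-measurable.

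Since $\nabla\ell$ is Lipschitz, $\ell_t\le\ell_{t-1}-\eta_t\nabla\ell(\beta_{t-1})^{\mathrm T}g_t+C\eta_t^2\|g_t\|^2$. For $t>s$, Lemmas S.1(iii) and S.2(i) therefore give

$$\mathrm E_{t-1}\ell_t\le(1-\mu\eta_t+C\eta_t^2)\,\ell_{t-1}+CK\eta_t^2/r\qquad\text{on }\{\tau\ge t\}.\tag{S.5}$$

Here $C$ does not depend on $b$. Both claims in (S.4) come from this inequality.

First, let $w_t=\mathrm E\min(\ell_{t\wedge\tau},b)$. By (S.5), $w_t\le(1+C\eta_t^2)w_{t-1}+CK\eta_t^2/r$. As $\sum\eta_t^2<\infty$,

$$\mathrm{pr}(\ell_\tau>b)\le\frac{w_T}b\le C\,\mathrm E\min\Big(\frac{\ell_s}b,1\Big)+\frac{CK}{br}\sum_{t>s}\eta_t^2 .$$

Under (b) or (c), the right side tends to zero for any fixed regular $b$. Under (a), every $b$ is regular and $\ell_0=O_P(1)$, so a large $b$ makes its upper limit at most $\varepsilon/2$. This proves the first claim.

Second, let $z_t=\mathrm E(\ell_t;\tau>t)$, so that $z_t\le b$ for $t\ge s$. For large $T$ and $t>T/2$, (S.5) gives $z_t\le(1-\mu\eta/2)z_{t-1}+CK\eta^2/r$. Summing the geometric series from $\lfloor T/2\rfloor$ yields

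$$z_t\le be^{-\mu\eta T/8}+\frac{CK\eta}{\mu r},\qquad m\le t<T .$$

The first term is $o(\eta/r)$, because $\eta T=\eta_0T^{1-\alpha}$ and $r/\eta$ grows at most polynomially. Since $\ell_t\ge\mu\|\Delta_t\|^2$ on $\{\tau>t\}$, the second claim follows. ∎

### S.4. Proof of Theorem 3.1

Fix $v\in\mathbb R^d$ and $\varepsilon>0$, and take $K$ and $\tau$ from Lemma S.3. With $Z_t=\sqrt{r/\eta}\,\Delta_t$, the update (1) reads

$$Z_t=(I-\eta_t\Psi)Z_{t-1}-\eta_t\rho_t-\frac{\eta_t}{\sqrt\eta}\xi_t,\qquad\rho_t=\sqrt{r/\eta}\,\{\nabla\ell(\beta_{t-1})-\Psi\Delta_{t-1}\}.$$

Set $v_T=v$ and $v_{t-1}=(I-\eta_t\Psi)v_t$. For $m\le t\le T$, define

$$M_t=\exp(\mathrm i\,v_t^{\mathrm T}Z_t+q_t),\qquad q_t=\frac{\eta_t}{2\eta}\,v_t^{\mathrm T}Vv_t .$$

Then $\mathrm EM_T=e^{v^{\mathrm T}Vv/2}\,\mathrm Ee^{\mathrm iv^{\mathrm T}Z_T}$. By Lévy's continuity theorem, it suffices to show that $\mathrm EM_T\to1$.

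Let $\lambda>0$ be the smallest eigenvalue of $\Psi$. For large $T$ and $m<t\le T$, we have $\|v_{t-1}\|\le(1-\lambda\eta_t)\|v_t\|$. Consequently,

$$\|v_t\|\le\|v\|,\qquad|M_t|\le C_v,\qquad v_m\to0,\qquad\sum_{t=m+1}^T\eta_t\|v_t\|\le\|v\|/\lambda.\tag{S.6}$$

*One increment.* Let $m<t\le T$. Equation (2) gives

$$V-(I-\eta_t\Psi)V(I-\eta_t\Psi)=\eta_t\Gamma-\eta_t^2\Psi V\Psi .$$

Also $\eta_{t-1}-\eta_t=O(\eta/T)$. Hence, uniformly in $t$,

$$c_t:=q_t-q_{t-1}=\frac{\eta_t^2}{2\eta}v_t^{\mathrm T}\Gamma v_t+O\{(\eta^2+T^{-1})\|v_t\|^2\}.$$

Put $X_t=\eta_t\eta^{-1/2}v_t^{\mathrm T}\xi_t$. The recursions for $Z_t$ and $v_t$ give

$$M_t-M_{t-1}=M_{t-1}e^{c_t}\big\{e^{-\mathrm i(X_t+\eta_tv_t^{\mathrm T}\rho_t)}-e^{-c_t}\big\}.$$

On $\{\tau\ge t\}$ we have $\mathrm E_{t-1}X_t=0$ and $\mathrm E_{t-1}X_t^2=(\eta_t^2/\eta)\,v_t^{\mathrm T}\Sigma_tv_t$. Expanding $e^{-\mathrm iX_t}$ to second order and $e^{-c_t}$ to first order, we obtain

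$$\begin{aligned}|\mathrm E_{t-1}(M_t-M_{t-1})|&\le C_v\Big\{\eta_t|v_t^{\mathrm T}\rho_t|+\big|\tfrac12\mathrm E_{t-1}X_t^2-c_t\big|+\mathrm E_{t-1}|X_t|^3+c_t^2\Big\}\\&\le C_v\,\eta_t\|v_t\|\,D_t,\end{aligned}\tag{S.7}$$

where

$$D_t=\|\rho_t\|+\|\Sigma_t-\Gamma\|+\sqrt\eta\,\mathrm E_{t-1}\|\xi_t\|^3+\eta+(\eta T)^{-1}.$$

We claim that $\max_{m<t\le T}\mathrm E(D_t;\tau\ge t)\to0$. The last two terms of $D_t$ tend to zero, and the others are handled as follows.

- By Lemma S.1(ii) and (S.4), the first term contributes $\delta\,O(1)+C_\delta O(\sqrt{\eta/r})$, where $\delta>0$ is arbitrary.
- By Lemma S.2(ii) and (S.4), replacing $\Sigma_t$ by $\mathrm E_{t-1}\Gamma_t(\beta^*)$ costs $O(\eta^{1/4})$. The latter matrix has norm at most $4K$ on $\{\tau\ge t\}$, so Assumption 6 makes the second term negligible.
- By Lemma S.2(iii), the third term is at most $C_K(r\eta^2)^{1/4}$, which tends to zero since $r=o(T^{2\alpha})$.

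*Summing the increments.* The random variable

$$(M_m-1)\mathbb I(\tau>m)+\sum_{t=m+1}^T(M_t-M_{t-1})\mathbb I(\tau\ge t)$$

telescopes to $M_\tau-1$ when $\tau>m$ and is zero otherwise. It is therefore bounded by $C_v$, and it equals $M_T-1$ when $\tau=T$. Moreover, $\{\tau\ge t\}\in\mathcal F_{t-1}$ and $|M_m-1|\le C_v\|v_m\|(1+\|Z_m\|)$. Taking expectations and using (S.6) and (S.7),

$$|\mathrm EM_T-1|\le C_v\Big\{\mathrm{pr}(\tau<T)+\|v_m\|\,\mathrm E(1+\|Z_m\|;\tau>m)+\max_{m<t\le T}\mathrm E(D_t;\tau\ge t)\Big\}.$$

The middle term tends to zero by (S.4) and (S.6), and the last by the claim. Thus $\limsup|\mathrm EM_T-1|\le C_v\varepsilon$, where $C_v$ does not depend on $\varepsilon$. Hence $Z_T\to N(0,V)$ in distribution, which is (3). ∎

*Remark S.1.* The uniform bound on second derivatives enters only through two inequalities:

$$\mathrm E\|u(\beta)-u(\beta^*)\|\le C\|\Delta\|,\qquad \ell(\beta')\le\ell(\beta)+\nabla\ell(\beta)^{\mathrm T}(\beta'-\beta)+C\|\beta'-\beta\|^2,$$

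the second for $\beta\in\{\ell\le b\}$. For points at least a fixed distance apart, both follow from $\|u\|\le2h$. Under (b) or (c), $b$ may be taken small, so the bound is needed only near $\beta^*$. Similarly, if the compact parameter space $\Lambda$ of Yu et al. (2024) is understood to contain all iterates, Assumption 4 is needed only on a neighborhood of $\Lambda$. The proof then applies with all parameter values restricted to $\Lambda$.

### S.5. Proof of Corollary 3.2

Multiply (2) by $\Psi^{-1}$ and take traces to get $2\operatorname{tr}V=\operatorname{tr}(\Psi^{-1}\Gamma)$. The $p_{Ti}$ do not depend on the labels of block $T$. By Assumption 6, $2\operatorname{tr}V$ is therefore the limit in probability of

$$\operatorname{tr}\{\Psi^{-1}\mathrm E_{T-1}\Gamma_T(\beta^*)\}=\frac r{n^2}\,\mathrm E_{T-1}\sum_{i=1}^n\frac{\hbar_{Ti}^2}{p_{Ti}} .$$

On $(0,1]$, the function $p\mapsto\hbar_{Ti}^2/p+\kappa_T^2p$ is smallest at $p^{\rm MV}_{Ti}$. Both designs sum to $r$, so summing over $i$ gives $\sum_i\hbar_{Ti}^2/p^{\rm MV}_{Ti}\le\sum_i\hbar_{Ti}^2/p_{Ti}$. Taking conditional expectations and limits completes the proof. ∎
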